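# Stabilized SQP with the augmented Lagrangian: fast convergence to feasible and infeasible accumulation points

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid of stabilized SQP and the augmented Lagrangian method due to Izmailov, Solodov and Uskov is superlinearly convergent if its primal-dual sequence converges to a solution satisfying second-order sufficiency and its steps are localized. Its global theory also allows infeasible accumulation points, where the rate can be only linear. We give a modified algorithm and one rate theorem for both outcomes. Suppose that a single primal accumulation point, feasible or not, satisfies quadratic growth for an exact penalty function of a local least-violation problem. Then the whole primal sequence converges to it Q-superlinearly, and Q-quadratically under Lipschitz assumptions on the highest derivatives. The data must be $C^2$ and the violated constraints $C^3$, although only second derivatives are evaluated. No constraint qualification, strict complementarity or assumption on the dual sequence is needed, and minimizers of the violation need not be isolated. The theorem holds for a deterministic version of the step, and for a cheaper version for almost every choice of a parameter vector.

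**Key words:** stabilized sequential quadratic programming; augmented Lagrangian; infeasible problem; least constraint violation; quadratic growth; superlinear convergence.

**AMS subject classifications:** 65K05, 90C30, 90C55.

# 1 Introduction

The subject of this paper is the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le 0, \tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. The constraints may be degenerate or inconsistent. Put $p=l+m$, $c=(h,g)$, $K=\{0\}\times\mathbb R^m_-=K_1\times\dots\times K_p$ and $K^\circ=\mathbb R^l\times\mathbb R^m_+$. The Karush–Kuhn–Tucker (KKT) system of (1.1) is

$$f'(x)+c'(x)^{\rm T}y=0,\quad c(x)\in K,\quad y\in K^\circ,\quad \langle y,c(x)\rangle=0. \tag{1.2}$$

Let $P$ be the projection onto $K^\circ$, and let

$$c^+(x)=P(c(x))=(h(x),\max\{0,g(x)\}),\qquad \varphi(x)=\tfrac12\|c^+(x)\|^2 .$$

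The *least-violation (LV) problem*, which equals (1.1) for consistent constraints, is

$$\text{minimize } f(x)\quad\text{subject to } x\in\operatorname{Argmin}\varphi . \tag{1.3}$$

The stabilized SQP (sSQP) method [26] is locally superlinearly convergent under the second-order sufficient condition (SOSC), with no constraint qualification [13]. For equality constraints, a noncritical multiplier suffices [18]. Izmailov, Solodov and Uskov [19] globalized sSQP by the safeguarded augmented Lagrangian (Aug-L) method [1], which uses

$$L_\sigma(x,y)=f(x)+\frac\sigma2\,\|P(y+c(x)/\sigma)\|^2,\qquad \sigma>0 .$$

Their Theorem 2.1 guarantees stationarity for $\varphi$ in the limit, but not feasibility. Their Theorem 2.2 gives a superlinear rate under three hypotheses:

- the whole primal-dual sequence converges to a KKT pair satisfying SOSC;
- the limiting multiplier is strictly within the safeguarding bounds;
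- the computed subproblem solutions satisfy a localization condition.

Other globalizations of sSQP are given in [15, 27]. Recent local results include primal superlinear convergence through multiplier corrections [28] and extensions to composite problems [16]. With quadratically constrained subproblems, quadratic growth and the Mangasarian–Fromovitz condition also give a superlinear rate [3]. All these rate results concern feasible limits.

Fast convergence to infeasible points is proved in [4, 6, 7, 9]. These works impose second-order sufficiency on the violation measure, together with strict complementarity when there are inequalities. The limit is then an isolated minimizer of the violation, and $f$ plays no part in determining it. This excludes, for example, an inconsistent subsystem that leaves some variables free. Regularized Newton methods [22] can handle nonisolated minimizers of $\varphi$, but applied to $\varphi$ they ignore $f$. Aug-L methods do approach solutions of (1.3) under suitable assumptions [5, 8, 11]. The rates in [8, 11] are for convex problems and count minimizations of the augmented Lagrangian.

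Our main result, Theorem 2.2 below, replaces the three hypotheses above by one condition at one primal accumulation point, which may be infeasible. To our knowledge, it is the first superlinear rate for Newton-type steps on the nonconvex LV problem that allows nonisolated minimizers of the violation and needs no constraint qualification or strict complementarity. The algorithm has to be changed for this, as Example 3.1 shows.

We close the section with notation and the conditions used later. Throughout, $f$ and $c$ are twice continuously differentiable. Whenever a statement concerns a point $\bar x$, the constraints violated at $\bar x$ are assumed to be three times continuously differentiable near it. This last requirement is void at feasible points.

For $A\subset\{1,\dots,p\}$, let $c_A$ be $c$ with the components outside $A$ replaced by zeros, and define $c_A^+$ likewise. Given index sets $V$ and $A$, put

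$$\varphi_V=\tfrac12\|c_V\|^2,\qquad E(x)=(\varphi_V'(x),c_A(x))\in\mathbb R^{n+p},\qquad U=\{(w,v)\in\mathbb R^n\times K^\circ\mid v_i=0,\ i\notin A\}.$$

When a point $\bar x$ is under discussion, $E$ and $U$ are formed with its violated and active sets

$$\bar V=\{i\mid c_i^+(\bar x)\ne0\},\qquad \bar A=\{i\mid c_i(\bar x)=0\}.$$

For $x$ near $\bar x$,

$$\varphi(x)=\varphi_{\bar V}(x)+\tfrac12\|c^+_{\bar A}(x)\|^2,\qquad \varphi'(x)=\varphi_{\bar V}'(x)+c'(x)^{\rm T}c^+_{\bar A}(x). \tag{1.4}$$

Following the idea in [10] of using stationarity of the violation as a constraint, consider the *local LV problem*

$$\text{minimize } f(x)\quad\text{subject to }\varphi_{\bar V}'(x)=0,\quad c_i(x)\in K_i,\ i\notin\bar V. \tag{1.5}$$

Near $\bar x$, its feasible set $\bar S$ consists of the stationary points of $\varphi$ that violate no constraint outside $\bar V$. Its constraint violation is measured there by

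$$\chi(x)=\|\varphi_{\bar V}'(x)\|+\|c_{\bar A}^+(x)\| .$$

If $\bar x$ is feasible, then (1.5) is (1.1).

We call $\bar x$ *LV-stationary* if it is a KKT point of (1.5), that is, if $E(\bar x)=0$ and $f'(\bar x)+E'(\bar x)^{\rm T}u=0$ for some $u\in U$. Write

$$\bar J=E'(\bar x),\quad \mathcal L(x,u)=f(x)+\langle u,E(x)\rangle,\quad \bar H(u)=\frac{\partial^2\mathcal L}{\partial x^2}(\bar x,u),\quad \Lambda=\{u\mid f'(\bar x)+\bar J^{\rm T}u=0\}.$$

No signs are imposed in $\Lambda$. As in [18], $u\in\Lambda$ is *critical* if $\bar H(u)\xi\in\operatorname{im}\bar J^{\rm T}$ for some $\xi\in\ker\bar J\setminus\{0\}$. We use three conditions.

- **(G)** $\varphi'(\bar x)=0$, and for some $\alpha,\gamma>0$ we have $f(x)+\alpha\chi(x)\ge f(\bar x)+\gamma\|x-\bar x\|^2$ for all $x$ near $\bar x$.
- **(N)** $\bar x$ is LV-stationary, and $\Lambda$ contains at least one noncritical multiplier.
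- **(EB)** $\operatorname{dist}(x,\bar S)=O(\|\varphi'(x)\|)$ as $x\to\bar x$.

SOSC for (1.5) implies (G), and (G) implies (N); see Proposition 2.1. The main theorem needs only (N).

# 2 The algorithm and its convergence properties

Each iteration tries a stabilized step for the local LV problem and falls back on an Aug-L iteration if the step is rejected. The trial step depends on a point $x$, a threshold $\tau>0$, and a fixed nonempty finite set $\mathcal A\subset\mathbb R^{n+p}$ of *anchors*.

First set

$$V=\{i\mid |c_i^+(x)|>\tau\},\qquad A=\{i\mid |c_i(x)|\le\tau\}. \tag{2.1}$$

Form $E$ and $U$ with these sets, put $J=E'(x)$, and compute

$$\rho=\|E(x)\|+\min\{\|f'(x)+J^{\rm T}u\|\mid u\in U,\ \|u\|_\infty\le1/\tau\}. \tag{2.2}$$

Suppose that $\rho>0$. Let $J_\tau$ be $J$ with all singular values not exceeding $\tau$ replaced by zero. Let $\Pi=I-J_\tau J_\tau^\dagger$, where $\dagger$ denotes the pseudoinverse. For each $a\in\mathcal A$ put

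$$u^a=(w^a,v^a)=\Pi a-(J_\tau^\dagger)^{\rm T}f'(x),$$

$$H^a=f''(x)+\sum_{i\in A}v_i^a c_i''(x)+\frac{\varphi_V''(x+\rho w^a)-\varphi_V''(x)}{\rho}.$$

The trial step $\xi$ is the first component of the minimum-norm least-squares solution $(\xi,(\eta^a)_{a\in\mathcal A})$ of

$$f'(x)+H^a\xi+J^{\rm T}(u^a+\eta^a)=0,\qquad E(x)+J\xi-\Pi\eta^a=0,\qquad a\in\mathcal A. \tag{2.3}$$

**Algorithm 2.1** Choose $\sigma_0\in(0,1]$, $\kappa\in(0,1)$, $B\ge0$, $x^0\in\mathbb R^n$ and $y^0\in K^\circ$. Set $\tau_0=1$ and $k=0$.

1. Compute $\rho_k$ by (2.2) for $(x^k,\tau_k)$. If $\rho_k=0$, stop. If $\rho_k>\tau_k$, go to Step 3.

2. Compute the trial step $\xi^k$. If $\|\xi^k\|\le\tau_k^2$, set
$$x^{k+1}=x^k+\xi^k,\quad \tau_{k+1}=\tau_k/2,\quad y^{k+1}=y^k,\quad \sigma_{k+1}=\sigma_k,$$
increase $k$ by 1, and go to Step 1 (*sSQP iteration*).

3. Set $\sigma_{k+1}=\kappa\sigma_k$. Set $\bar y^{k+1}=y^k$ if $\|y^k\|\le B$, and $\bar y^{k+1}=0$ otherwise.

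4. Find $x^{k+1}$ with
$$\Big\|\frac{\partial L_{\sigma_{k+1}}}{\partial x}(x^{k+1},\bar y^{k+1})\Big\|\le\sigma_{k+1},$$
and set $y^{k+1}=P(\bar y^{k+1}+c(x^{k+1})/\sigma_{k+1})$. If $\|y^{k+1}\|>B$ and $\bar y^{k+1}\ne0$, reset $\bar y^{k+1}=0$ and repeat this step. The final $x^{k+1}$ is called an *Aug-L iterate*.

5. Let $\tau_{k+1}$ be the largest $\tau\in\{1,1/2,1/4,\dots\}$ for which no earlier Aug-L iterate $x^j$ satisfies both $\tau_j=\tau$ and $\|x^j-x^{k+1}\|\le\tau^2/4$. Increase $k$ by 1 and go to Step 1 (*Aug-L iteration*).

We assume that Step 4 can always be completed. One may use the inner iterations of [19], which terminate if their iterates and matrices stay bounded [19, Proposition 2.1]. If the algorithm stops, then (2.1) gives exactly the violated and active sets at $x^k$, so $x^k$ is LV-stationary.

For a single anchor, (2.3) is the square linear system of the subspace-stabilized SQP method [20] for minimizing $f$ subject to $E(x)=0$. Several other ingredients are also known:

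- active-set identification and its use with sSQP [12, 27];
- rank estimation by singular values [17];
- generic auxiliary vectors, as in deflation methods [21];
- removal of the shifts on infeasible problems [5].

Step 5 refines the threshold only where the coarser ones have already failed. This is what lets us identify the index sets without an error bound. Section 4 gives a rule that stores no earlier iterates.

Since $c$ is locally Lipschitz, for every $\bar x$,

$$\tau \text{ small and } \|x-\bar x\|\le2\tau^2\quad\Longrightarrow\quad V=\bar V,\ A=\bar A \text{ in (2.1)}. \tag{2.4}$$

We start with the trial step. Let $\bar u^a$ be the projection of $a$ onto $\Lambda$.

**Lemma 2.1** *Let $\bar x$ be LV-stationary, and suppose that*

$$\text{no }\xi\in\ker\bar J\setminus\{0\}\text{ satisfies }\bar H(\bar u^a)\xi\in\operatorname{im}\bar J^{\rm T}\text{ for all }a\in\mathcal A. \tag{2.5}$$

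*Then, uniformly over all small $\tau$ and all $x$ with $e=\|x-\bar x\|\le2\tau^2$, we have $\rho=O(e)$ and, if $\rho>0$,*

$$\|x+\xi-\bar x\|=o(e).$$

*The last estimate is $O(e^2)$ if $f''$, $c_{\bar A}''$ and $c_{\bar V}'''$ are Lipschitz near $\bar x$.*

**Proof.** By (2.4) the index sets are correct. Hence $E$ is a fixed mapping of class $C^2$ near $\bar x$, and $E(\bar x)=0$. Any fixed element of $\Lambda\cap U$ is feasible in (2.2) for small $\tau$, so $\rho=O(e)$.

We have $\|J-\bar J\|=O(e)=O(\tau^2)$. Singular values are 1-Lipschitz functions of the matrix. Thus, for small $\tau$, the truncation removes exactly those singular values of $J$ that correspond to zero singular values of $\bar J$. Consequently $\operatorname{rank}J_\tau=\operatorname{rank}\bar J$ and $J-J_\tau=O(e)$.

The pseudoinverse is locally Lipschitz on matrices of fixed rank [25]. With $\bar\Pi=I-\bar J\bar J^\dagger$ and $\bar u^a=\bar\Pi a-(\bar J^\dagger)^{\rm T}f'(\bar x)$, this gives

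$$\Pi=\bar\Pi+O(e),\qquad u^a=\bar u^a+O(e),\qquad J^{\rm T}\Pi=(J-J_\tau)^{\rm T}\Pi=O(e). \tag{2.6}$$

The difference quotient in $H^a$ equals $\int_0^1\varphi_{\bar V}'''(x+t\rho w^a)[w^a]\,dt$. Hence $H^a=\bar H(\bar u^a)+o(1)$.

The matrix of (2.3) therefore tends to that of the homogeneous system

$$\bar H(\bar u^a)\xi+\bar J^{\rm T}\eta^a=0,\qquad \bar J\xi=\bar\Pi\eta^a,\qquad a\in\mathcal A.$$

The two sides of the second equation are orthogonal, so both vanish. Then (2.5) gives $\xi=0$, and $\bar J^{\rm T}\eta^a=0$ together with $\bar\Pi\eta^a=0$ gives $\eta^a=0$. So for small $e$ the matrix of (2.3) is injective, with uniformly bounded pseudoinverse.

Now insert $\xi=\bar x-x$ and $\eta^a=(I-\Pi)(\bar u^a-u^a)$ into (2.3). By Taylor's formula and (2.6), the residuals are

$$\frac{\partial\mathcal L}{\partial x}(x,\bar u^a)+H^a(\bar x-x)-J^{\rm T}\Pi(\bar u^a-u^a)=o(e),\qquad E(x)+J(\bar x-x)=O(e^2).$$

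The least-squares solution is thus within $o(e)$ of the inserted vector. Under the Lipschitz assumptions, $H^a=\bar H(\bar u^a)+O(e)$ and the first residual is $O(e^2)$. ∎

The anchors can be chosen in advance so that (2.5) holds at all relevant points simultaneously.

**Lemma 2.2** *Condition (2.5) holds at every point satisfying* (N) *in each of the following cases:*

(a) *the affine hull of $\mathcal A$ is $\mathbb R^{n+p}$;*

(b) *$\mathcal A=\{a\}$, where $a$ lies outside a set of Lebesgue measure zero that depends only on $f$ and $c$.*

**Proof.** In case (a), the affine hull of the points $\bar u^a$ is $\Lambda$. Since $\bar H(u)\xi$ is affine in $u$, a vector $\xi$ violating (2.5) would make every element of $\Lambda$ critical.

For (b), fix $\bar x$ satisfying (N). If $\ker\bar J=\{0\}$, every anchor works. Otherwise let the columns of $Z$ be a basis of $\ker\bar J$. A multiplier $u$ is noncritical exactly when $\det(Z^{\rm T}\bar H(u)Z)\ne0$. The map $a\mapsto\bar u^a$ is affine and onto $\Lambda$. So the unsuitable anchors for $\bar x$ are the zeros of a nonzero polynomial, and they form a null set.

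It remains to show that only countably many points satisfy (N). We may fix $\bar V$ and $\bar A$, as there are finitely many choices. Let $\bar u$ be noncritical at $\bar x$. Suppose that solutions $(x^k,u^k)$ of

$$\frac{\partial\mathcal L}{\partial x}(x,u)=0,\qquad E(x)=0 \tag{2.7}$$

converge to $(\bar x,\bar u)$ with $d^k=x^k-\bar x\ne0$. Then

$$\bar Jd^k=o(\|d^k\|),\qquad \bar H(\bar u)d^k+\bar J^{\rm T}(u^k-\bar u)=o(\|d^k\|).$$

Any accumulation point of $d^k/\|d^k\|$ shows that $\bar u$ is critical, a contradiction. Hence $(\bar x,\bar u)$ lies in a ball with rational center and radius in which every solution of (2.7) has $x=\bar x$. Distinct points $\bar x$ receive distinct balls. ∎

Next we show that quadratic growth supplies a noncritical multiplier, even if SOSC fails for every multiplier. The maximal-rank argument in the proof is classical in the theory of matrix spaces [14].

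**Proposition 2.1** *SOSC for* (1.5) *at $\bar x$, with any one multiplier, implies* (G)*. Condition* (G) *implies* (N)*.*

**Proof.** The first claim is standard. If (G) fails, there are $x^k\to\bar x$ with

$$f(x^k)-f(\bar x)+k\chi(x^k)<\|x^k-\bar x\|^2/k .$$

Any accumulation point $\xi$ of $(x^k-\bar x)/\|x^k-\bar x\|$ is in the critical cone of (1.5). For $u\in\Lambda\cap U$ we have $\langle u,E(x)\rangle\le\|u\|\chi(x)$. Expanding $\mathcal L(x^k,u)$ then gives $\langle\bar H(u)\xi,\xi\rangle\le0$, so SOSC fails.

Now assume (G). If $d$ satisfies the linearized constraints of (1.5) at $\bar x$, then $\chi(\bar x+td)=o(t)$ as $t\downarrow0$, so $\langle f'(\bar x),d\rangle\ge0$. By the Farkas lemma, $\bar x$ is LV-stationary.

Suppose that all of $\Lambda$ is critical. With $Z$ as above, every matrix $M(u)=Z^{\rm T}\bar H(u)Z$, $u\in\Lambda$, is singular. Choose $u^0\in\Lambda$ with $M(u^0)$ of maximal rank. Choose $Z$ so that $M(u^0)=\operatorname{diag}(M_1,0)$, with $M_1$ nonsingular (possibly empty).

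For $u\in\Lambda$ put $D=M(u)-M(u^0)$. The rank of $M(u^0)+tD$ cannot exceed that of $M_1$, so for small $t$ the Schur complement

$$tD_{22}-t^2D_{21}(M_1+tD_{11})^{-1}D_{12}$$

vanishes. Hence $D_{22}=0$. It follows that the last column $\xi\neq0$ of $Z$ satisfies

$$\bar J\xi=0,\qquad \langle\bar H(u)\xi,\xi\rangle=0\quad\forall\,u\in\Lambda.$$

Subtracting this identity for two multipliers shows that $E''(\bar x)[\xi,\xi]$ is orthogonal to $\ker\bar J^{\rm T}$. So $E''(\bar x)[\xi,\xi]=-\bar J\zeta$ for some $\zeta$. For any $u\in\Lambda$,

$$\langle f'(\bar x),\xi\rangle=0,\qquad \langle f'(\bar x),\zeta\rangle+\langle f''(\bar x)\xi,\xi\rangle=\langle\bar H(u)\xi,\xi\rangle=0.$$

Along $x(t)=\bar x+t\xi+t^2\zeta/2$ we thus have $f(x(t))-f(\bar x)=o(t^2)$ and $E(x(t))=o(t^2)$. Since $\chi\le2\|E\|$, this contradicts (G). ∎

We turn to the Aug-L iterates. By Step 4 and the nonexpansiveness of $P$, each of them satisfies

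$$\|f'(x^k)+c'(x^k)^{\rm T}y^k\|\le\sigma_k,\qquad \|\sigma_ky^k-c^+(x^k)\|\le B\sigma_k. \tag{2.8}$$

Moreover, if $\|y^k\|>B$, then $\bar y^k=0$ and

$$\|f'(x^k)+\varphi'(x^k)/\sigma_k\|\le\sigma_k. \tag{2.9}$$

**Lemma 2.3** *Let an infinite subsequence of Aug-L iterates converge to $\bar x$. Then $\varphi'(\bar x)=0$. Suppose also that $y^k$ is bounded along it, or that* (EB) *holds. Then, along a further subsequence, there are a set $I\subset\bar A$ and bounded $u^k=(w^k,v^k)\in U$, with $v_i^k=0$ for $i\notin I$, such that*

$$\|f'(x^k)+E'(x^k)^{\rm T}u^k\|+\chi(x^k)+\|c_I(x^k)\|=O(\sigma_k). \tag{2.10}$$

**Proof.** We have $\sigma_k\to0$, and (2.8) gives $\varphi'(x^k)=c'(x^k)^{\rm T}c^+(x^k)=O(\sigma_k)$. This proves the first claim.

Suppose that $y^k$ is bounded along a subsequence. Then $c^+(x^k)=O(\sigma_k)$ by (2.8), so $\bar V=\emptyset$. Take a further subsequence on which the support $I$ of $y^k$ is constant. For $i\in I$ we have $c_i(x^k)=\sigma_k(y_i^k-\bar y_i^k)=O(\sigma_k)$. Hence $I\subset\bar A$, and $u^k=(0,y^k)$ satisfies (2.10).

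Otherwise (2.9) holds for large $k$. By (EB) there are $\hat x^k\in\bar S$ with $\|x^k-\hat x^k\|=O(\sigma_k)$, and so $\chi(x^k)=O(\sigma_k)$. Put

$$w^k=(x^k-\hat x^k)/\sigma_k,\qquad v^k=c^+_{\bar A}(x^k)/\sigma_k .$$

Both are bounded. Pass to a subsequence on which the support $I$ of $v^k$ is constant. Since $\varphi_{\bar V}'(\hat x^k)=0$,

$$\varphi_{\bar V}'(x^k)=\sigma_k\varphi_{\bar V}''(x^k)w^k+O(\sigma_k^2).$$

Now (2.10) follows from (1.4) and (2.9). ∎

The global properties of the algorithm are as follows.

**Theorem 2.1** *Let Algorithm 2.1 generate an infinite sequence.*

(a) *If there are finitely many Aug-L iterations, then $\{x^k\}$ converges to an LV-stationary point $\bar x$, and $\|x^k-\bar x\|\le\frac43\tau_k^2$ for large $k$.*

(b) *Otherwise, every accumulation point $\bar x$ of $\{x^k\}$ is a limit of a subsequence of Aug-L iterates, and $\varphi'(\bar x)=0$. If* (EB) *holds at $\bar x$, then $\bar x$ is LV-stationary. Every accumulation point of $\{(x^k,y^k)\}$ solves* (1.2)*.*

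**Proof.** The consecutive sSQP steps starting from $x^k$ have total length at most $\frac43\tau_k^2$. In case (a) this gives convergence and the stated estimate, with $\tau_k\to0$. By (2.4) the index sets are eventually those of $\bar x$.

Since $\rho_k\le\tau_k$, we get $E(\bar x)=0$. A minimizer $\hat u^k\in U$ in (2.2) satisfies

$$\|f'(\bar x)+\bar J^{\rm T}\hat u^k\|\le\tau_k+O(\tau_k^2)(1+1/\tau_k)\to0 .$$

The cone $\bar J^{\rm T}U$ is polyhedral, hence closed. So it contains $-f'(\bar x)$.

Consider (b). By Step 5, Aug-L iterates with the same threshold $\tau$ are more than $\tau^2/4$ apart. Hence $\tau_k\to0$ along every bounded subsequence of Aug-L iterates.

Let $x^k\to\bar x$ along a subsequence, and let $x^{j(k)}$ be the last Aug-L iterate with $j(k)\le k$. Then $j(k)\to\infty$, $y^k=y^{j(k)}$, and

$$\|x^k-x^{j(k)}\|\le\tfrac43\tau_{j(k)}^2\le\tfrac43 .$$

So these iterates are bounded, $\tau_{j(k)}\to0$, and $x^{j(k)}\to\bar x$. The remaining claims follow from Lemma 2.3 by passing to the limit in (2.10). For the last one, recall that $u^k=(0,y^k)$ in the bounded case. ∎

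For feasible points, the conclusion under (EB) is known for Aug-L methods; see [2]. We can now state the main result.

**Theorem 2.2** *Let $\mathcal A$ be as in Lemma 2.2* (a) *or* (b)*. Let $\bar x$, feasible or not, satisfy* (N)*; in particular,* (G) *suffices.*

*Then there are a ball centered at $\bar x$ and an integer $N$, both independent of the run, such that Algorithm 2.1 generates at most $N$ Aug-L iterates in this ball.*

*If the algorithm generates an infinite sequence $\{x^k\}$ having $\bar x$ as an accumulation point, then all but finitely many iterations are sSQP iterations, $x^k\to\bar x$, and*

$$\|x^{k+1}-\bar x\|=o(\|x^k-\bar x\|),\qquad \rho_k=O(\|x^k-\bar x\|).$$

*If $f''$, $c_{\bar A}''$ and $c_{\bar V}'''$ are Lipschitz near $\bar x$, then $\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^2)$.*

**Proof.** Write $e_k=\|x^k-\bar x\|$. By Lemmas 2.1 and 2.2 there is $\bar\tau=2^{-s}$, with $s$ a positive integer, with the following property. If $\tau_k\le\bar\tau$ and $e_k\le2\tau_k^2$, then $\rho_k\le\tau_k$ and, unless the algorithm stops, $\|x^k+\xi^k-\bar x\|\le e_k/4$.

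Suppose that for some $k$,

$$\tau_k\le\bar\tau,\qquad e_k\le\tau_k^2/2. \tag{2.11}$$

Then $\|\xi^k\|\le\frac54e_k\le\tau_k^2$, so the step is accepted. Moreover, $e_{k+1}\le\tau_k^2/8=\tau_{k+1}^2/2$. Thus (2.11) persists, and no further Aug-L iteration occurs.

Let $\mathcal B$ be the closed ball of radius $\bar\tau^2/4$ centered at $\bar x$, and let $x^k\in\mathcal B$ be an Aug-L iterate. We claim that $\tau_k\ge\bar\tau$. If not, Step 5 rejected $\bar\tau$ because of an earlier Aug-L iterate $x^j$ with $\tau_j=\bar\tau$ and $\|x^j-x^k\|\le\bar\tau^2/4$. That iterate satisfies (2.11), so $x^k$ could not be an Aug-L iterate.

An Aug-L iterate in $\mathcal B$ with $\tau_k=\bar\tau$ satisfies (2.11), so it is the last Aug-L iterate. Two Aug-L iterates with the same threshold $\tau\ge2\bar\tau$ are more than $\bar\tau^2$ apart, so at most one of them is in $\mathcal B$. The first assertion follows with $N=s+1$.

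Now let $\bar x$ be an accumulation point. Case (b) of Theorem 2.1 would put infinitely many Aug-L iterates in $\mathcal B$, so case (a) holds. Hence $x^k\to\bar x$, $\tau_k\to0$ and $e_k\le\frac43\tau_k^2$ for large $k$. Lemma 2.1 gives the rates. ∎

At a feasible $\bar x$, Theorem 2.2 applies whenever SOSC holds for some multiplier. The dual sequence need not approach that multiplier or be bounded, and neither a localization condition nor a condition on $B$ appears.

The conclusion differs in form from [19, Theorem 2.2]. We obtain a Q-rate for the primal sequence, and claim none for a dual sequence. Multiplier estimates come from (2.2). For feasible $\bar x$ and large $k$, the minimizer there yields a natural KKT residual of at most $\rho_k=O(\|x^k-\bar x\|)$.

# 3 On the relations between Algorithm 2.1 and methods for infeasible problems

We first record two situations in which (G) holds at a stationary point $\bar x$ of $\varphi$. Both use $\|\varphi'(x)\|=O(\chi(x))$, which follows from (1.4).

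- If $\|x-\bar x\|=O(\|\varphi'(x)\|)$, then (G) holds for every $f$. For equality constraints this means that $\varphi''(\bar x)$ is nonsingular, which covers the second-order condition of [4]. The works [6, 7] use a different violation measure, so we claim no formal inclusion of their results.
- If (EB) holds and $f$ grows quadratically from $\bar x$ on $\bar S$, then (G) holds. To see this, compare $f(x)$ with the value of $f$ at a point of $\bar S$ nearest to $x$.

**Example 3.1** Minimize $x$ subject to $x^2+1=0$. Here (G) holds at $\bar x=0$. In the algorithm of [19], the KKT residual is always at least 1, so its residual tests succeed only finitely often. After that, every outer iteration is of Aug-L type, $\sigma_k\to0$, and $\sigma_{k+1}\ge\kappa\sigma_k$, where $\kappa$ is the fixed reduction factor. The inner stopping test gives $x^{k+1}=-\sigma_k(1+o(1))/2$. So that algorithm converges at best linearly.

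**Example 3.2** In $\mathbb R^3$, minimize $x_1$ subject to

$$\|x\|^2-1\le0,\qquad 3-\|x\|^2\le0,\qquad x_2\le0.$$

The minimizers of $\varphi$ form the hemisphere $\{\|x\|^2=2,\ x_2\le0\}$, and $\bar x=(-\sqrt2,0,0)$ solves (1.3). These minimizers are not isolated, the problem is nonconvex, and strict complementarity fails for the third constraint. Nevertheless,

$$\varphi_{\bar V}'(x)=4(\|x\|^2-2)x,\qquad 2\sqrt2\,(x_1+\sqrt2)=\|x-\bar x\|^2-(\|x\|^2-2),$$

so (G) holds and Theorem 2.2 applies.

For convex problems, the setting of [8, 11], the assumption on an accumulation point can be dropped as well.

**Corollary 3.1** *Let $f$ and the $g_i$ be convex, let $h$ be affine, and let $\mathcal A$ be as in Theorem 2.2. Let $\bar x$ solve* (1.3) *and satisfy* (G)*. Then, from any starting point, Algorithm 2.1 either stops at $\bar x$ or converges to $\bar x$ with the rates in Theorem 2.2.*

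**Proof.** The function $\varphi$ is convex. If $c^+$ took different values at two of its minimizers, strict convexity of $\|\cdot\|^2$ would make $\varphi$ smaller at their midpoint. So $c^+$ is constant on $\operatorname{Argmin}\varphi$. Near any of its points, $\operatorname{Argmin}\varphi$ therefore coincides with the feasible set of the corresponding problem (1.5).

Two facts follow by convexity. First, (G) makes $\bar x$ the only solution of (1.3). Second, every LV-stationary point solves (1.3). This settles finite termination and case (a) of Theorem 2.1.

Suppose that there are infinitely many Aug-L iterates. By Theorem 2.2 they eventually stay at distance at least some $r>0$ from $\bar x$. Let $\tilde x^k\in[\bar x,x^k]$ be at distance $r$ from $\bar x$, and let $\tilde x$ be an accumulation point of these points. The function $\Phi_k=L_{\sigma_k}(\cdot,\bar y^k)$ is convex, and $\|\Phi_k'(x^k)\|\le\sigma_k$. Hence $\Phi_k(x^k)\le\Phi_k(\bar x)+\sigma_k\|x^k-\bar x\|$, and so

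$$\Phi_k(\tilde x^k)\le\Phi_k(\bar x)+\sigma_kr. \tag{3.1}$$

Multiplying by $\sigma_k$ and passing to the limit gives $\varphi(\tilde x)\le\varphi(\bar x)$.

If $\bar x$ is feasible, (3.1) gives $f(\tilde x^k)\le f(\bar x)+\sigma_k(B^2/2+r)$. If it is not, then $\|y^k\|\to\infty$ by (2.8). Thus eventually $\Phi_k=f+\varphi/\sigma_k$, and (3.1) gives $f(\tilde x^k)\le f(\bar x)+\sigma_kr$. In both cases $\tilde x\ne\bar x$ solves (1.3), a contradiction. ∎

For affine constraints, $\varphi'$ is piecewise affine, and (EB) holds by the upper Lipschitz property of polyhedral multifunctions [24]. The corollary then needs only quadratic growth of $f$ on $\operatorname{Argmin}\varphi$, however redundant or inconsistent the constraints are.

# 4 A threshold rule without memory

Step 5 stores the Aug-L iterates. Under any one of three extra assumptions, it can be replaced by

$$\tau_{k+1}=\sigma_{k+1}^{1/5}. \tag{4.1}$$

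Theorem 2.1 holds for this variant as well. Its proof used Step 5 only to get $\tau_k\le1$ and $\tau_k\to0$ along bounded subsequences of Aug-L iterates.

**Theorem 4.1** *Let $\mathcal A$ be as in Theorem 2.2, and let Algorithm 2.1 with rule* (4.1) *generate an infinite sequence. Let $\bar x$ be an accumulation point of $\{x^k\}$ satisfying* (G) *and one of the following:*

(i) *$y^k$ is bounded along a subsequence on which $x^k\to\bar x$;*

(ii) (EB) *holds;*

(iii) *$f$ and $c$ are analytic near $\bar x$, and $\bar x$ is a local minimizer of $\varphi_{\bar V}$ (the latter is automatic if $\bar x$ is feasible).*

*Then all but finitely many iterations are sSQP iterations, and $x^k\to\bar x$ with the rates in Theorem 2.2.*

**Proof.** As in Theorem 2.2, it suffices to exclude infinitely many Aug-L iterations. Suppose there are infinitely many, and take Aug-L iterates converging to $\bar x$, with bounded $y^k$ in case (i). Put $d^k=x^k-\bar x$ and $e_k=\|d^k\|$. We show that $e_k^2=O(\sigma_k)$ along a subsequence. Then $e_k=o(\tau_k^2)$, so (2.11) holds for some $k$, which is a contradiction.

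In cases (i) and (ii), take the subsequence from Lemma 2.3, with $u^k\to\bar u\in\Lambda$. Suppose that $\sigma_k=o(e_k^2)$. Let $E_I=(\varphi_{\bar V}',c_I)$. By (2.10), $E_I(x^k)=o(e_k^2)$, and hence $E_I'(x^k)d^k=O(e_k^2)$. The second components of $u^k$ and $\bar u$ vanish outside $I$. Therefore

$$f(x^k)-f(\bar x)=\mathcal L(x^k,\bar u)-\mathcal L(\bar x,\bar u)+o(e_k^2)=\tfrac12\langle\bar H(\bar u)d^k,d^k\rangle+o(e_k^2).$$

Using (2.10) once more,

$$o(e_k^2)=\Big\langle\frac{\partial\mathcal L}{\partial x}(x^k,u^k),d^k\Big\rangle=\langle\bar H(\bar u)d^k,d^k\rangle+\langle u^k-\bar u,E_I'(x^k)d^k\rangle+o(e_k^2).$$

The middle term on the right is $o(e_k^2)$. Thus $f(x^k)-f(\bar x)+\alpha\chi(x^k)=o(e_k^2)$, contrary to (G).

In case (iii) we may assume that (i) fails, so (2.9) holds for large $k$. The gradient $\varphi_{\bar V}'$ is Lipschitz near the local minimizer $\bar x$. A short gradient step therefore shows that $\|\varphi_{\bar V}'(x)\|^2=O(\varphi_{\bar V}(x)-\varphi_{\bar V}(\bar x))$. By (1.4), for some $\beta>0$ and all $x$ near $\bar x$,

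$$\varphi(x)-\varphi(\bar x)\ge\beta\chi(x)^2. \tag{4.2}$$

Put $\Psi(x,\sigma)=f(x)-f(\bar x)+(\varphi(x)-\varphi(\bar x))/\sigma$. We claim that $(\bar x,0)$ is not in the closure of

$$\Sigma=\{(x,\sigma)\mid\sigma>0,\ \|f'(x)+\varphi'(x)/\sigma\|\le\sigma,\ \Psi(x,\sigma)>\sigma\}.$$

Splitting according to the signs of the $g_i$ and clearing denominators shows that $\Sigma$ is semianalytic near $(\bar x,0)$. If the claim fails, the curve selection lemma [23] gives an arc $(x(t),\sigma(t))$, analytic at $t=0$, that starts at $(\bar x,0)$ and lies in $\Sigma$ for small $t>0$.

For such $t$ we have $\sigma'(t)>0$ and $\|\varphi'(x(t))\|=O(\sigma(t))$. Hence $\varphi(x(t))-\varphi(\bar x)=O(t\sigma(t))$, and $\Psi\to0$ along the arc as $t\downarrow0$. Furthermore, by (4.2),

$$\frac{d\Psi}{dt}=\Big\langle f'+\frac{\varphi'}{\sigma},x'(t)\Big\rangle-\frac{\varphi-\varphi(\bar x)}{\sigma^2}\,\sigma'(t)\le C\sigma(t)$$

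for some constant $C$. So $\Psi\le Ct\sigma(t)<\sigma(t)$ for small $t$, contrary to the definition of $\Sigma$. This proves the claim.

Consequently $\Psi(x^k,\sigma_k)\le\sigma_k$ for large $k$. By (G) and (4.2),

$$\gamma e_k^2\le\sigma_k+\alpha\chi(x^k)-\frac{\beta}{\sigma_k}\chi(x^k)^2\le\Big(1+\frac{\alpha^2}{4\beta}\Big)\sigma_k .\qquad∎$$

# 5 Concluding remarks

Applying the stabilized step to a local least-violation problem extends the fast convergence in [19] to infeasible limits. It also removes the hypotheses on the dual sequence and on the localization of steps. One primal accumulation point satisfying (G), or just (N), is enough.

The step costs a singular value decomposition, a bound-constrained least-squares problem, and a linear solve. With one anchor, it needs second derivatives at two points. We have not tested the method numerically. As in [19], an infeasible limit does not prove that a nonconvex problem is inconsistent, and it may be a saddle point of $\varphi$. We prove no superlinear rate at points where (N) fails.
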